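\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{rk}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Qs}{Q^{\sharp}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\begin{document}

\title[Hoeffding's inequality with given eigenvalues]{The optimal Hoeffding's inequality for one-dimensional diffusions with given eigenvalues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Choi and Li bounded the deviations of time averages of a uniformly ergodic one-dimensional diffusion, from any starting point, by means of the eigenvalues $\lambda_1<\lambda_2\le\cdots$ of its generator. We determine how far such a bound can be improved, for $[0,1]$-valued functions and entrance or reflecting boundaries. In the increasing convex order, the worst case is an explicit process: it waits for a sum of independent exponential times with rates $\lambda_i$, and then becomes a two-state chain. Starting from any given diffusion, we change the drift, keep every eigenvalue, and approach this worst case. The largest tail probability compatible with a given spectrum and stationary mean is thereby determined within a factor $e$, at every time $t$ and every level in $(0,t)$. In particular, a deviation $\varepsilon\in(0,1)$ of the time average has probability at most $e^{-\lambda_1t\varepsilon^2}\prod_i(1-\lambda_1\varepsilon/\lambda_i)^{-1}$. For fixed $\varepsilon$ and large $t$, this bound is attained up to a factor of order $\sqrt t$ by diffusions with the same eigenvalues. We evaluate it for the Jacobi process and for a diffusion of Kessler and S{\o}rensen.
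\end{abstract}

\maketitle

\section{Introduction and main results}

The inequality of \citet{H63} has been carried over to Markov processes along two routes. The first assumes a spectral gap. It yields optimal exponents for a process that is stationary, or whose initial law has a density in $L^k(\pi)$ for some $k>1$. See \citet{LP04}, \citet{FJS21} and \citet{K26} in discrete time, and \citet{L01}, \citet{LLZ24} and \citet{Z26} for exponential bounds in continuous time. The second route assumes uniform ergodicity and allows a deterministic starting point. It was opened by \citet{GO02}, adapted to diffusions by \citet{CL19}, and extended to other Markov processes by \citet{LL21}.

An attractive feature of the result of \citet{CL19} is that only the eigenvalues are needed to apply it. With $t_{av}=\sum_i1/\lambda_i$, their bound for $\|f\|\le1$ and $t\varepsilon>4t_{av}$ is
\begin{equation}\label{eq:CL}
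\Prob_x\Big(\frac1t\int_0^tf(X_\tau)\,d\tau-\pi(f)\ge\varepsilon\Big)\le\exp\Big\{-\frac{2(t\varepsilon-4t_{av})^2}{(t+1)(4t_{av}+1)^2}\Big\}.
\end{equation}
In this note we find the best bound that the eigenvalues can give. The spectral gap alone cannot give any. Indeed, the Ornstein--Uhlenbeck process has a gap, yet from a remote starting point it stays above its median for an arbitrarily long time. We shall see that every eigenvalue enters the answer, and that the answer is optimal for each spectrum separately. To our knowledge, none of the earlier bounds for a deterministic starting point has this property.

We now fix the setting. Let $X$ be a diffusion on an interval $(l,r)$ with generator
\[
\mathcal A=\mu(x)\frac{d}{dx}+\frac12\sigma^2(x)\frac{d^2}{dx^2}=\frac1{m(x)}\frac d{dx}\,\frac1{s(x)}\frac d{dx},
\]
where $\mu$ and $\sigma^2>0$ are continuous, $s$ is the scale density and $m=2/(\sigma^2s)$ is the speed density. We assume that $m$ is integrable, and normalize $s$ so that $\pi(dx)=m(x)\,dx$ is a probability measure. Put $F(x)=\pi((l,x))$. We call $X$ \emph{uniformly ergodic} if its average hitting time
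\[
t_{av}=\int_l^rF(1-F)\,s\,dx
\]
is finite. This is the classical criterion, see \citet{M02} and \citet{CM15}. Each endpoint is then entrance or regular, and regular endpoints are taken to be instantaneously reflecting.

The semigroup $P^t$ is self-adjoint on $L^2(\pi)$, has transition densities, and maps bounded continuous functions to continuous ones \citep{IM74}. We write $\Pi g=\pi(g)$, $\ip{\cdot}{\cdot}$ for the inner product, and $\|\cdot\|$ for the supremum norm unless stated otherwise. On $L^2(\pi)$ the deviation kernel $\Qs=\int_0^\infty(P^t-\Pi)\,dt$ is
\begin{equation}\label{eq:Q}
\Qs g=\int_l^r\chi_y\,\ip{\chi_y}{g}\,s(y)\,dy,\qquad \chi_y=\1_{(y,r)}-(1-F(y)).
\end{equation}
To see this, note that the right side $w$ is centered and satisfies $w'(x)=s(x)\ip{\chi_x}{g}$. So $-\mathcal Aw=g-\pi(g)$, with zero flux at both ends. Hence $\Qs$ has trace $t_{av}$, and the non-zero eigenvalues $\lambda_1\le\lambda_2\le\cdots$ of $-\mathcal A$ satisfy $\sum_i1/\lambda_i=t_{av}$. Two uniformly ergodic diffusions are \emph{isospectral} if they have the same sequence $(\lambda_i)$.

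The extremal object is the following. Fix $p\in(0,1)$ and let $q=1-p$. Let $\xi_1,\xi_2,\dots$ be independent standard exponential variables. Independently, let $Y$ be the stationary chain on $\{0,1\}$ that jumps from $0$ to $1$ at rate $\lambda_1p$ and from $1$ to $0$ at rate $\lambda_1q$. Set
\[
T=\sum_{i\ge1}\frac{\xi_i}{\lambda_i},\qquad V_t=\int_0^tY_\tau\,d\tau,\qquad Z_t=T\wedge t+V_{(t-T)_+}.
\]
Throughout, $A_t=\int_0^tf(X_\tau)\,d\tau$, and convex functions on closed intervals are assumed continuous.

\begin{theorem}\label{thm:upper}
Let $X$ be a uniformly ergodic diffusion, and let $f$ be measurable with $0\le f\le1$ and $\pi(f)=p\in(0,1)$. For every $x\in(l,r)$, $t>0$ and non-decreasing convex $\psi$ on $[0,t]$,
\[
\E_x\psi(A_t)\le\E\psi(Z_t).
\]
\end{theorem}

Our main result is that this cannot be improved for any spectrum, even if the diffusion coefficient is also known.

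\begin{theorem}\label{thm:lower}
Let $X$ be a uniformly ergodic diffusion and $p\in(0,1)$. There are uniformly ergodic diffusions $X^{(n)}$ on $(l,r)$, isospectral with $X$ and with the same $\sigma^2$, and points $c_n<x_n$, with the following properties. The interval $(c_n,r)$ has stationary probability $p$ for $X^{(n)}$, and when $X^{(n)}_0=x_n$,
\[
\int_0^t\1_{(c_n,r)}(X^{(n)}_\tau)\,d\tau\longrightarrow Z_t\quad\text{in law, for every }t>0.
\]
\end{theorem}

Thus $\E\psi(Z_t)$ is exactly the supremum of $\E_x\psi(A_t)$ over all diffusions isospectral with $X$, all starting points, and all $[0,1]$-valued $f$ with stationary mean $p$. Let $\mathcal P_t(p,u)$ be the supremum of $\Prob_x(A_t\ge u)$ over the same family.

\begin{corollary}\label{cor:tail}
For every uniformly ergodic $X$, $p\in(0,1)$ and $0<u<t$,
\[
\Prob(Z_t\ge u)\le\mathcal P_t(p,u)\le e\,\Prob(Z_t\ge u).
\]
\end{corollary}

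The next result is the version in Hoeffding's form.

\begin{corollary}\label{cor:explicit}
Let $X$ be uniformly ergodic and $\varepsilon\in(0,1)$. For every measurable $f$ with $0\le f\le1$, every $x\in(l,r)$ and every $t>0$,
\begin{equation}\label{eq:explicit}
\Prob_x\Big(\frac{A_t}t-\pi(f)\ge\varepsilon\Big)\le\mathcal B_t(\varepsilon):=e^{-\lambda_1t\varepsilon^2}\prod_{i\ge1}\Big(1-\frac{\lambda_1\varepsilon}{\lambda_i}\Big)^{-1}.
\end{equation}
Conversely, for $p=(1-\varepsilon)/2$ and $t\to\infty$,
\begin{equation}\label{eq:asymp}
\mathcal P_t\big(p,t(p+\varepsilon)\big)\ge\Prob\big(Z_t\ge t(p+\varepsilon)\big)\sim\frac{\sqrt{1-\varepsilon^2}}{\varepsilon\sqrt{4\pi\lambda_1t}}\;\mathcal B_t(\varepsilon).
\end{equation}
\end{corollary}

The ratio in \eqref{eq:asymp} does not involve $\lambda_2,\lambda_3,\dots$. So the product in \eqref{eq:explicit}, and not just the exponent, is present in the true worst case.

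\begin{rk}[On the role of $t_{av}$]
By convexity, the product in \eqref{eq:explicit} is at most $(1-\varepsilon)^{-\lambda_1t_{av}}$. Hence the error probability is at most $\delta$ as soon as
\[
t\ge\frac{t_{av}}{\varepsilon^2}\log\frac1{1-\varepsilon}+\frac{1}{\lambda_1\varepsilon^2}\log\frac1\delta .
\]
For small $\varepsilon$ the first term is about $t_{av}/\varepsilon$. In contrast with \eqref{eq:CL}, the average hitting time causes only a delay, and does not affect the rate. The delay cannot be avoided. Since $T$ has a log-concave density, $\Prob(T\ge t_{av})\ge1/e$. Corollary \ref{cor:tail} then gives $\mathcal P_t(\varepsilon,2\varepsilon t)\ge1/e$ whenever $\varepsilon<1/2$ and $t\le t_{av}/(2\varepsilon)$.
\end{rk}

\citet{CL19} ask about unbounded $f$. The following corollary shows that no such extension can be expressed through the eigenvalues and the stationary law of $f$ alone, however light its tail is.

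\begin{corollary}\label{cor:unbounded}
Let $X$ be uniformly ergodic, and let $\eta$ be a law on $[0,\infty)$ with finite mean and unbounded support. Fix $t,\varepsilon>0$. The supremum of $\Prob_x(A_t/t-\pi(f)\ge\varepsilon)$, over all diffusions isospectral with $X$, all starting points, and all $f\ge0$ with stationary law $\eta$, equals $1$.
\end{corollary}

We illustrate \eqref{eq:explicit} on the two examples of \citet{CL19}. The first is the Jacobi process on $(0,1)$, with generator $(a-bx)\frac d{dx}+\frac{\sigma^2}2x(1-x)\frac{d^2}{dx^2}$, where $b>a>0$ and $\sigma\ne0$. Its eigenvalues are $\lambda_i=\frac{\sigma^2}2i(i-1+k)$, where $k=2b/\sigma^2$.

\begin{corollary}\label{cor:jacobi}
For the Jacobi process, a measurable $A\subseteq(0,1)$, $x\in(0,1)$, $t>0$ and $\varepsilon\in(0,1)$,
\[
\Prob_x\Big(\frac1t\int_0^t\1_A(X_\tau)\,d\tau-\pi(A)\ge\varepsilon\Big)\le\frac{\Gamma(\frac{k+1+d}2)\,\Gamma(\frac{k+1-d}2)}{\Gamma(k)}\,e^{-bt\varepsilon^2},
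\]
where $d=\sqrt{(k-1)^2+4k\varepsilon}$.
\end{corollary}

The second is the diffusion of \citet{KS99} on $(-\pi/2,\pi/2)$, with $\mu(x)=-\frac12\tan x$ and $\sigma^2=1$. Here $\lambda_i=i(i+1)/2$ and $t_{av}=2$.

\begin{corollary}\label{cor:KS}
For this diffusion, a measurable $f$ with $0\le f\le1$, any $x$, $t>0$ and $\varepsilon\in(0,1)$,
\[
\Prob_x\Big(\frac{A_t}t-\pi(f)\ge\varepsilon\Big)\le\frac{2\pi\varepsilon}{\big|\cos\big(\frac\pi2\sqrt{1+8\varepsilon}\big)\big|}\,e^{-t\varepsilon^2}.
\]
\end{corollary}

For $\varepsilon=0.1$ this bound is below $0.05$ at $t=321$, whereas \eqref{eq:CL} requires $t>12000$. Our optimality statements concern the isospectral class. For one particular diffusion, information beyond the eigenvalues may give more.

Several ingredients come from earlier work. The variable $T$ is the fastest strong stationary time of a birth-and-death chain started at an endpoint; see \citet{DF90} and \citet{F09}, and \citet{Mi17} for strong stationary times of diffusions. Comparing a stationary chain with a two-state chain is the idea of \citet{LP04}. We need this comparison for all convex functions, so we prove it as an auxiliary lemma and claim no priority for it. The passage from convex functions to tails follows \citet{P98} and \citet{B04}. The deformation behind Theorem \ref{thm:lower} is the double commutation method \citep{AM80,GT96}. Its use here was suggested by the splitting of solutions of the Camassa--Holm equation into peakons \citep{ET13}. Our contribution is the solution of the extremal problem for an arbitrary starting point and a prescribed spectrum.

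Section \ref{sec:proofs} contains the proofs, in the order in which the results were stated.

\section{Proof of the main results}\label{sec:proofs}

It is convenient to rewrite \eqref{eq:Q}. Define
\[
\rho(dy)=F(y)(1-F(y))s(y)\,dy,\qquad\omega=\frac F{1-F},\qquad\hat\chi_y=\frac{\chi_y}{\sqrt{F(y)(1-F(y))}}.
\]
For $y\le z$ we have $\ip{\chi_y}{\chi_z}=F(y)(1-F(z))$. Therefore
\begin{equation}\label{eq:gram}
\Qs=\int\hat\chi_y\otimes\hat\chi_y\,\rho(dy),\qquad\ip{\hat\chi_y}{\hat\chi_z}=\sqrt{\frac{\omega(y\wedge z)}{\omega(y\vee z)}}.
\end{equation}
Thus $\Qs=\mathsf B\mathsf B^*$, where $\mathsf B^*:L^2(\pi)\to L^2(\rho)$ is given by $\mathsf B^*g(y)=\ip{\hat\chi_y}g$. The numbers $1/\lambda_i$ are also the non-zero eigenvalues of $\mathsf B^*\mathsf B$, the integral operator on $L^2(\rho)$ with the kernel in \eqref{eq:gram}.

\subsection{Proof of Theorem \ref{thm:upper}}

Let $G(t)=\Prob(T\le t)$.

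\begin{lemma}\label{lem:minor}
For all $x\in(l,r)$ and $t\ge0$, the measure $\nu^x_t=P^t(x,\cdot)-G(t)\pi$ is non-negative.
\end{lemma}

\begin{proof}
We use the following result of \citet[Theorem 3.2]{MW79}. If $M$ is a symmetric matrix with non-negative entries and eigenvalues $\mu_0\le\dots\le\mu_n$, then each product $(M-\mu_0)\cdots(M-\mu_k)$ has non-negative entries.

First let $L$ generate an irreducible reversible chain on $n+1$ states, and let $\theta_1\le\dots\le\theta_n$ be the non-zero eigenvalues of $-L$. After adding a multiple of the identity, $L$ is diagonally similar to such a matrix $M$. So the matrices $M_k=\prod_{i>k}(\Id+L/\theta_i)$, $0\le k\le n$, are non-negative. They satisfy $M_n=\Id$, $M_0=\Pi$, and $M_kL=\theta_k(M_{k-1}-M_k)$ for $k\ge1$. Hence $e^{tL}=\sum_kw_k(t)M_k$, where $w(t)$ is the law at time $t$ of the pure death chain that starts at $n$ and leaves $k$ at rate $\theta_k$. Keeping only $k=0$ gives
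\begin{equation}\label{eq:finite}
e^{tL}\ge\Prob\Big(\sum_{i\le n}\xi_i/\theta_i\le t\Big)\,\Pi\quad\text{entrywise}.
\end{equation}

The map $y\mapsto\hat\chi_y$ is continuous and $\rho$ is finite. So Riemann sums for \eqref{eq:gram} give operators $Q_n=\sum_jb_j\,\chi_{y_j}\otimes\chi_{y_j}$, with finitely many $b_j>0$, that converge to $\Qs$ in trace norm. The points $y_j$ cut $(l,r)$ into cells. Let $L_n$ generate the birth-and-death chain on these cells, with stationary weights given by $\pi$ and conductance $1/b_j$ across $y_j$. If $g$ is centered and constant on cells, then $Q_ng$ jumps by $b_j\ip{\chi_{y_j}}g$ at $y_j$, so $-L_nQ_ng=g$.

Fix $t>0$, and put $k_t(z)=e^{-t/z}$ for $z>0$ and $k_t(0)=0$. Then $\Pi+k_t(Q_n)$ is averaging over cells followed by $e^{tL_n}$, while $\Pi+k_t(\Qs)=P^t$. Since $k_t$ is continuous, $k_t(Q_n)\to k_t(\Qs)$ in operator norm. The ordered eigenvalues of $Q_n$ converge in $\ell^1$ to $(1/\lambda_i)$, and $G$ is continuous, so the probability in \eqref{eq:finite} tends to $G(t)$. It follows that $P^tg\ge G(t)\pi(g)$ almost everywhere, for every bounded continuous $g\ge0$. By continuity this holds everywhere.
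\end{proof}

Let $A'$ be the additive functional $A$ of a stationary copy of $X$, independent of $T$, and set $A^\circ_t=T\wedge t+A'_{(t-T)_+}$. The upper estimate in the next lemma will be used for Theorem \ref{thm:lower}.

\begin{lemma}\label{lem:delay}
If $0\le f\le1$ and $\psi$ is non-decreasing and $K$-Lipschitz on $[0,t]$, then
\[
0\le\E\psi(A^\circ_t)-\E_x\psi(A_t)\le K\int_0^t\nu^x_\tau(1-f)\,d\tau .
\]
\end{lemma}

\begin{proof}
Write $\nu_\tau=\nu_\tau^x$ and $W_\tau(y)=\E_y\psi(\tau+A_{t-\tau})$. By the Markov property, $P^hW_{\tau+h}(y)=\E_y\psi(\tau+A_{t-\tau}+h-A_h)$. As $A_h\le h$,
\begin{equation}\label{eq:step}
0\le P^hW_{\tau+h}-W_\tau\le K\int_0^hP^a(1-f)\,da .
\end{equation}
Moreover $\nu_\tau P^a=\nu_{\tau+a}+(G(\tau+a)-G(\tau))\pi$. Take $h=t/n$, integrate \eqref{eq:step} against $\nu_\tau\ge0$, and sum over $\tau=0,h,\dots,t-h$. The middle terms telescope, and we obtain
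\begin{align*}
0&\le(1-G(t))\psi(t)+\sum_{k=1}^n\big(G(kh)-G((k-1)h)\big)\pi(W_{kh})-\E_x\psi(A_t)\\
&\le K\int_0^t\nu_\tau(1-f)\,d\tau+Kh.
\end{align*}
Since $\tau\mapsto\pi(W_\tau)$ is continuous, the first two terms together converge to $\E\psi(A_t^\circ)$ as $n\to\infty$.
\end{proof}

\begin{lemma}\label{lem:stat}
If $0\le f\le1$, $\pi(f)=p$ and $\psi$ is convex on $[0,t]$, then $\E_\pi\psi(A_t)\le\E\psi(V_t)$.
\end{lemma}

\begin{proof}
Fix $h>0$ and put $\beta=e^{-\lambda_1h}$. Let $U_k$ be independent uniform variables on $(0,1)$, independent of $X$, and let $b_k=\1\{U_k<f(X_{kh})\}$. We shall prove that, for every $n$,
\begin{equation}\label{eq:discrete}
\sum_{k\le n}b_k\ \text{ is smaller than }\ \sum_{k\le n}Y_{kh}\ \text{ in the convex order}.
\end{equation}
By Jensen's inequality, the same then holds with $f(X_{kh})$ in place of $b_k$. Taking $h=t/n$ and $n\to\infty$ gives the lemma, because $f(X_\tau)$ and $Y_\tau$ are mean-square continuous and so the Riemann sums converge.

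In this proof $\|\cdot\|$ is the Hilbert space norm. Let $P$ be the transition operator of $(X_{kh},U_k)$ on $L^2(\pi\otimes\mathrm{Leb})$, and let $\Pi$ be the projection on constants. Then $\|P-\Pi\|\le\beta$. Hence $P=\beta C+(1-\beta)\Pi$, where $C$ is a contraction with $C1=C^*1=1$. Let $\mathsf J_1$ be multiplication by $\1\{u<f(x)\}$, and $\mathsf J_0=\Id-\mathsf J_1$. For an operator $M$, define the polynomial
\[
g_n^M(z)=\sum_{w\in\{0,1\}^n}z^{|w|}\,\ip1{\mathsf J_{w_1}M\mathsf J_{w_2}\cdots M\mathsf J_{w_n}1},
\]
where $|w|$ is the number of ones in $w$. The two sums in \eqref{eq:discrete} have generating functions $g_n^M$ with $M=\beta C+(1-\beta)\Pi$ and $M=\beta\,\Id+(1-\beta)\Pi$ respectively. For a polynomial $g=\sum_kg_kz^k$, write $g\succeq0$ if $\sum_kg_k\psi(k)\ge0$ for all convex $\psi$. This property is preserved by sums, and by multiplication by polynomials with non-negative coefficients.

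We claim that $g_n^{\Id}-g_n^C\succeq0$. Both polynomials have value $1$ and derivative $np$ at $z=1$. So it is enough to test $\psi(k)=(k-j)_+$ for $1\le j<n$. Since $g_n^{\Id}=q+pz^n$, this polynomial gives the value $pv$, where $v=n-j$.

For $g_n^C$, observe that $(|w|-j)_+$ counts the blocks of consecutive letters of $w$ that begin and end with $1$ and contain $j+1$ ones. Such a block with $i$ zeros has $v-i$ possible positions. The letters outside it sum out, because $C1=C^*1=1$. The value for $g_n^C$ is therefore $\sum_{i<v}(v-i)\alpha_i$, where for $|\zeta|<1$
\begin{gather*}
\alpha(\zeta):=\sum_i\alpha_i\zeta^i=\ip{\mathsf J_11}{\Theta(\zeta)^j\mathsf J_11},\\
\Theta(\zeta)=\mathsf J_1C\mathsf J_1+\zeta\,\mathsf J_1C\mathsf J_0(\Id-\zeta\mathsf J_0C\mathsf J_0)^{-1}\mathsf J_0C\mathsf J_1.
\end{gather*}
Let $g=\mathsf J_1g$ and $\zeta\ne0$, and put $k=\zeta(\Id-\zeta\mathsf J_0C\mathsf J_0)^{-1}\mathsf J_0Cg$. Then $k=\mathsf J_0k$ and $C(g+k)=\Theta(\zeta)g+k/\zeta$. Consequently
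\[
\|\Theta(\zeta)g\|^2+\|k\|^2/|\zeta|^2\le\|g\|^2+\|k\|^2.
\]
So $\Theta(\zeta)$ is a contraction, and $|\alpha|\le p$ on the unit disc. For $\varrho<1$, the sum $\sum_{i<v}(1-i/v)\alpha_i\varrho^i$ is the average of $\alpha$ on the circle of radius $\varrho$ against the Fej\'er kernel, which is a probability density. It is thus at most $p$. Letting $\varrho\to1$ proves the claim.

Finally, for $M\in\{C,\Id\}$ consider the formal series
\[
\mathsf g_M=\sum_{n\ge1}\beta^{n-1}y^ng_n^M,\qquad\mathsf G_M=\sum_{n\ge1}y^ng_n^{\beta M+(1-\beta)\Pi}.
\]
Expanding and splitting at the first factor $\Pi$ gives $\mathsf G_M=\mathsf g_M+(1-\beta)\mathsf g_M\mathsf G_M$. Hence
\[
\mathsf G_{\Id}-\mathsf G_C=(\mathsf g_{\Id}-\mathsf g_C)\big(1+(1-\beta)\mathsf G_{\Id}\big)\big(1+(1-\beta)\mathsf G_C\big).
\]
The coefficients of $\mathsf G_{\Id}$ and $\mathsf G_C$ are probabilities. By the claim, the coefficient of $y^n$ on the right is $\succeq0$. This is \eqref{eq:discrete}.
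\end{proof}

To prove Theorem \ref{thm:upper}, we may assume by uniform approximation that $\psi$ is Lipschitz. Lemma \ref{lem:delay} gives $\E_x\psi(A_t)\le\E\psi(A^\circ_t)$. Lemma \ref{lem:stat}, applied conditionally on $T$, gives $\E\psi(A^\circ_t)\le\E\psi(Z_t)$.\qed

\subsection{Proof of Theorem \ref{thm:lower}}

For $c\in(l,r)$ define
\[
R_0(c)=\rho((l,c)),\qquad R_1(c)=\int_l^c\frac{\omega(y)}{\omega(c)}\,\rho(dy)\le R_0(c).
\]
We first show that a diffusion is nearly extremal when both numbers are close to $1/\lambda_1$. We then produce such diffusions by two deformations that preserve the spectrum.

\begin{lemma}\label{lem:near}
Let $F(c)=q$, $f=\1_{(c,r)}$ and $\delta>0$. There is $x\in(c,r)$ such that, for all $t>0$ and all non-decreasing convex $\psi\in C^2[0,t]$,
\[
0\le\E\psi(Z_t)-\E_x\psi(A_t)\le\|\psi'\|\big(R_0(c)-R_1(c)+\delta\big)+t\|\psi''\|\big(\lambda_1^{-1}-R_1(c)\big).
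\]
\end{lemma}

\begin{proof}
The left inequality is Theorem \ref{thm:upper}. For the right one, let $\Delta(x)=\int_0^\infty\nu_\tau^x(1-f)\,d\tau$. Since $1-f=q-\chi_c$, the integrand is $q(1-G(\tau))-P^\tau\chi_c(x)$. By \eqref{eq:Q}, the average of $\Delta$ under $\pi$ conditioned on $(z,r)$ is
\[
q\,t_{av}-\frac{\ip{\chi_z}{\Qs\chi_c}}{1-F(z)}=q\,t_{av}-\int_l^r\frac{\ip{\chi_z}{\chi_y}}{1-F(z)}\,\ip{\chi_y}{\chi_c}\,s(y)\,dy .
\]
The fraction under the integral lies in $[0,1]$ and equals $F(y)$ for $y\le z$. Also $0\le\ip{\chi_y}{\chi_c}\le F(y)(1-F(y))$. By dominated convergence, as $z\to r$ the average tends to
\[
q\,t_{av}-\int_l^cpF^2s\,dy-\int_c^rqF(1-F)s\,dy=q\big(R_0(c)-R_1(c)\big),
\]
where we used $\omega(c)=q/p$. So some $x>c$ has $\Delta(x)\le R_0(c)-R_1(c)+\delta$. By Lemma \ref{lem:delay}, $\E\psi(A_t^\circ)-\E_x\psi(A_t)\le\|\psi'\|\Delta(x)$.

It remains to compare $A^\circ_t$ with $Z_t$. We have $\ip{\chi_c}{P^\tau\chi_c}\le pqe^{-\lambda_1\tau}$, and
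\[
\int_0^\infty\ip{\chi_c}{P^\tau\chi_c}\,d\tau=\int_l^r\ip{\chi_y}{\chi_c}^2s(y)\,dy\ge\int_l^cp^2F^2s\,dy=pqR_1(c).
\]
In particular $R_1(c)\le1/\lambda_1$. For $t'\le t$ it follows that
\[
\operatorname{Var}V_{t'}-\operatorname{Var}A'_{t'}=2\int_0^{t'}(t'-\tau)\big(pqe^{-\lambda_1\tau}-\ip{\chi_c}{P^\tau\chi_c}\big)\,d\tau\le2t\big(\lambda_1^{-1}-R_1(c)\big).
\]
Given $T<t$, apply Lemma \ref{lem:stat} at time $t'=t-T$ to the convex function $y\mapsto\frac12\|\psi''\|y^2-\psi(T+y)$. Since $V_{t'}$ and $A'_{t'}$ have the same mean, we get $\E\psi(Z_t)-\E\psi(A_t^\circ)\le t\|\psi''\|(\lambda_1^{-1}-R_1(c))$.
\end{proof}

In both deformations we replace $(m,s)$ by $(h^2m,s/h^2)$, where $h$ is a $C^1$ function bounded between two positive constants and $\pi(h^2)=1$. This keeps $\sigma^2$, adds $\sigma^2h'/h$ to the drift, and keeps $t_{av}$ finite.

\begin{lemma}\label{lem:mobius}
For $k>0$, the choice $h=\sqrt k/(1+(k-1)F)$ leaves the eigenvalues, $R_0$ and $R_1$ unchanged, and multiplies $\omega$ by $k$.
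\end{lemma}

\begin{proof}
The new distribution function is $kF/(1+(k-1)F)$. So $\omega$ becomes $k\omega$, and $\rho$ is unchanged. The kernel in \eqref{eq:gram} depends only on ratios of values of $\omega$.
\end{proof}

The second deformation uses the first eigenfunction. By \eqref{eq:Q}, a non-zero centered $g\in L^2(\pi)$ is an eigenfunction with eigenvalue $\lambda$ if and only if
\begin{equation}\label{eq:eig}
g'=-\lambda s\,\bar g,\qquad\text{where }\ \bar g(x)=\int_l^xg\,d\pi .
\end{equation}
Let $\varphi$ be an eigenfunction for $\lambda_1$ with $\pi(\varphi^2)=1$, and put
\[
\Psi(x)=\int_l^x\varphi\,d\pi,\qquad\Phi(x)=\int_l^x\varphi^2\,d\pi,\qquad J=\Phi-\varphi\Psi .
\]
The kernel of $\mathsf B^*\mathsf B$ is strictly positive. By the Perron--Frobenius theorem, $\lambda_1$ is simple and $\mathsf B^*\varphi$ has a strict constant sign. We may therefore assume that $\Psi>0$ on $(l,r)$. By \eqref{eq:eig}, $\varphi$ is then strictly decreasing, and it is positive near $l$.

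We check that $\varphi$ is bounded. Near $l$ the function $\Psi$ increases, so
\[
\Psi(x)-\varphi(x)F(x)=\lambda_1\int_l^xF\Psi s\,dy\le\lambda_1\Psi(x)\int_l^xFs\,dy .
\]
Hence $\Psi\le2\varphi F$ close to $l$. There $-\varphi'/\varphi\le2\lambda_1Fs$, which is integrable. So $\varphi_*:=\varphi(l+)$ is finite and positive. The same argument applies at $r$. Since $J'=\lambda_1\Psi^2s$, the function $J$ increases strictly from $0$ to $1$.

For $\kappa>0$ define
\[
D=1+\kappa\Phi,\qquad N=1+\kappa J=D-\kappa\varphi\Psi,\qquad h=N/D.
\]
Both $D$ and $N$ take values in $[1,1+\kappa]$. Objects attached to $(h^2m,s/h^2)$ will carry a tilde.

\begin{lemma}\label{lem:commute}
We have $\pi(h^2)=1$ and $\tilde F=F-\kappa\Psi^2/D$. The diffusion $\tilde X$ is isospectral with $X$.
\end{lemma}

\begin{proof}
For $g\in L^2(\pi)$ let $I_g(x)=\int_l^x\varphi g\,d\pi$ and $Ug=g-\kappa\varphi I_g/D$. Note that $U1=h$. Differentiation shows that
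\begin{equation}\label{eq:U}
\int_l^x(Ug_1)(Ug_2)\,d\pi=\int_l^xg_1g_2\,d\pi-\frac{\kappa I_{g_1}(x)I_{g_2}(x)}{D(x)}.
\end{equation}
Taking $g_1=g_2=1$ gives the first two assertions. Letting $x\to r$ gives
\[
\ip{Ug_1}{Ug_2}=\ip{g_1}{g_2}-\frac\kappa{1+\kappa}\ip\varphi{g_1}\ip\varphi{g_2}.
\]
So $U$ is injective, and it preserves the orthogonality of an eigenbasis containing $1$ and $\varphi$. As $U-\Id$ has a bounded kernel, it is compact, and $U$ is onto. Therefore, when $g$ runs through this eigenbasis, the functions $\tilde g=Ug/h$ form an orthogonal basis of $L^2(\tilde\pi)$, and $\tilde1=1$.

Let $g$ be a member of the basis with eigenvalue $\lambda>0$, and write $I=I_g$. It remains to verify \eqref{eq:eig} for $\tilde g$. First,
\begin{equation}\label{eq:wronski}
\lambda(I-\varphi\bar g)=\lambda_1(I-\Psi g).
\end{equation}
Indeed, both sides have derivative $\lambda\lambda_1s\Psi\bar g$. Both tend to $0$ along some sequence $x\to l$, because $|\Psi|\le\varphi_*F$ near $l$, and $g\in L^1(\pi)$ forces $\liminf_{x\to l}F|g|=0$.

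Now $\tilde g=(Dg-\kappa\varphi I)/N$. The numerator has derivative $-s(\lambda D\bar g-\kappa\lambda_1\Psi I)$, and $N'=\kappa\lambda_1\Psi^2s$. Using $N+\kappa\varphi\Psi=D$ and then \eqref{eq:wronski}, we find
\[
N^2\tilde g'=-sD\big[\lambda N\bar g-\kappa\lambda_1\Psi(I-\Psi g)\big]=-\lambda sD\big[D\bar g-\kappa\Psi I\big].
\]
By \eqref{eq:U} with $g_1=g$ and $g_2=1$, the last bracket equals $D\int_l^x\tilde g\,d\tilde\pi$. Hence $\tilde g'=-\lambda\tilde s\int_l^x\tilde g\,d\tilde\pi$, as required.
\end{proof}

\begin{lemma}\label{lem:limit}
Fix $K>0$. For $\kappa>K$, let $c=c_\kappa$ be the solution of $\kappa J(c)=K$. As $\kappa\to\infty$, both $\tilde R_0(c)$ and $\tilde R_1(c)$ converge to $K/((1+K)\lambda_1)$.
\end{lemma}

\begin{proof}
We have $c\to l$. All the $o(1)$ terms below are uniform on $(l,c]$. On this interval
\[
\Psi=(1+o(1))\varphi_*F,\qquad\Phi=(1+o(1))\varphi_*^2F.
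\]
Let $\delta=1-\varphi(c)/\varphi_*$, which tends to $0$. For $z\le y\le c$ we have $0\le\varphi(z)-\varphi(y)\le\delta\varphi(z)$. A variance is at most the mean square distance from any constant, so at each $y\le c$
\[
0\le F\Phi-\Psi^2\le F\int_l^y(\varphi(z)-\varphi(y))^2\,\pi(dz)\le\delta F\int_l^y\varphi(z)(\varphi(z)-\varphi(y))\,\pi(dz)=\delta FJ.
\]
Since $\kappa J\le K$ on $(l,c]$, Lemma \ref{lem:commute} gives
\[
\tilde F=\frac{F+\kappa(F\Phi-\Psi^2)}D=(1+o(1))\frac FD.
\]
Also $\tilde F\le F(c)\to0$. Therefore
\[
\tilde\omega=(1+o(1))\frac FD,\qquad\tilde\rho(dy)=(1+o(1))\frac{FD}{N^2}\,s\,dy.
\]
We shall use the exact integral
\[
\int_l^c\frac{\kappa\Psi^2s}{N^2}\,dy=\frac1{\lambda_1}\int_l^c\frac{N'}{N^2}\,dy=\frac K{(1+K)\lambda_1}.
\]
As $FD=F+(1+o(1))\kappa\Psi^2$, $N\ge1$ and $\int_l^cFs\,dy\to0$, this gives the limit of $\tilde R_0(c)$. Next,
\[
\tilde\omega(c)\le(1+o(1))\frac{F(c)}{\kappa\Phi(c)}=\frac{1+o(1)}{\kappa\varphi_*^2},
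\]
and so
\[
\tilde R_1(c)\ge(1+o(1))\int_l^c\frac{\kappa\varphi_*^2F^2s}{N^2}\,dy=(1+o(1))\frac K{(1+K)\lambda_1}.
\]
The inequality $\tilde R_1\le\tilde R_0$ completes the proof.
\end{proof}

We can now prove Theorem \ref{thm:lower}. Take $K=n$ and $\kappa$ large enough in Lemma \ref{lem:limit}. This gives diffusions isospectral with $X$, and points $c_n$, for which $R_0(c_n)$ and $R_1(c_n)$ both tend to $1/\lambda_1$. Apply Lemma \ref{lem:mobius} to the $n$-th diffusion, with $k$ chosen so that $\omega(c_n)$ becomes $q/p$, and call the result $X^{(n)}$. Then $(c_n,r)$ has stationary probability $p$.

Let $x_n$ be given by Lemma \ref{lem:near} with $\delta=1/n$. With $\psi(y)=y^j$, $j\ge1$, that lemma shows that every moment of the occupation time converges to the corresponding moment of $Z_t$. All these variables lie in $[0,t]$, so they converge in law.\qed

\subsection{Proof of Corollary \ref{cor:tail}}

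Let $H(u)=\Prob(Z_t\ge u)$. The main step is to prove that $H$ is log-concave.

Put $T'=T-\xi_1/\lambda_1$, $a=\lambda_1q$ and $b=\lambda_1p$. The chain $Y$ can be realized by resampling its state from the Bernoulli law with mean $p$, at rate $\lambda_1$. So $Z_t$ has the law of the time spent in state $1$, up to time $t$, by a process that waits there for the time $T'$ and then runs as $Y$ started from $1$. Let $W_v$ be the time this process spends in $1$ before its time in $0$ exceeds $v$. Then
\begin{equation}\label{eq:W}
H(u)=\mathcal H(u,t-u)\quad(0\le u\le t),\qquad\mathcal H(u,v):=\Prob(W_v\ge u).
\end{equation}
Here $W_v$ is the sum of $T'$ and $1+\mathcal N$ exponential variables of rate $a$, where $\mathcal N$ is Poisson with mean $bv$, and all these variables are independent. With $g(z)=\Prob(T'\ge z)$, we get
\[
\mathcal H(u,v)=\int_0^\infty g(u-y)\,ae^{-ay-bv}\sum_{n\ge0}\frac{(abvy)^n}{(n!)^2}\,dy .
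\]
This function is positive and continuous. The law of $T'$ is log-concave, being a limit of convolutions of exponential laws, and so $g$ is log-concave. We need three properties of $\mathcal H$.

(i) \emph{It is log-concave in $u$.} The Bessel function $J_0$ has only real zeros, so $\sum_nz^n/(n!)^2=\prod_j(1+z/z_j)$ with $z_j>0$. Thus $W_v-T'$ has a log-concave density. Hence so has $W_v$, and its tail is log-concave.

(ii) \emph{It is log-concave in $v$.} Write $e^{bv}\mathcal H=\sum_nh_n(bv)^n/n!$, where
\[
h_n=\frac{a^{n+1}}{n!}\int_0^\infty y^ng(u-y)e^{-ay}\,dy.
\]
For an integrable log-concave function $\gamma\geq0$ on $[0,\infty)$, the sequence $\int y^n\gamma(y)\,dy/n!$ is log-concave \citep{KPB61}. So $h_{n+1}/h_n$ is non-increasing. The logarithmic derivative of $\sum_nh_nz^n/n!$ is the mean of $h_{n+1}/h_n$ under the weights $h_nz^n/n!$. These weights, once normalized, increase stochastically with $z$. The logarithmic derivative is therefore non-increasing.

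(iii) \emph{It is totally positive of order two.} This holds for the kernels $g(u-y)$ in $(u,y)$, $y^n$ in $(y,n)$ and $v^n$ in $(n,v)$, and it is preserved by composition \citep{Ka68}.

For $0<\delta<u\wedge v$, property (iii) gives
\[
\mathcal H(u\pm\delta,v\mp\delta)\,\mathcal H(u,v)\le\mathcal H(u\pm\delta,v)\,\mathcal H(u,v\mp\delta).
\]
Multiplying these two inequalities and using (i) and (ii), we get
\[
\mathcal H(u+\delta,v-\delta)\,\mathcal H(u-\delta,v+\delta)\le\mathcal H(u,v)^2.
\]
Thus $H$ is log-concave on $[0,t]$. It is non-increasing, equals $1$ on $(-\infty,0]$ and vanishes on $(t,\infty)$. So it is log-concave on $\mathbb R$.

Fix $u\in(0,t)$. There is $\gamma\ge0$ with $H(y)\le H(u)e^{-\gamma(y-u)}$ for all $y$. If $\gamma=0$, then $H(u)=1$ and the upper bound is trivial. Otherwise, Theorem \ref{thm:upper} with $\psi(y)=(1+\gamma(y-u))_+$ gives
\[
\Prob_x(A_t\ge u)\le\E\psi(Z_t)=\gamma\int_{u-1/\gamma}^\infty H(y)\,dy\le eH(u).
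\]
The lower bound follows from Theorem \ref{thm:lower}, since $H$ is continuous at $u$.\qed

\subsection{Proof of Corollary \ref{cor:explicit}}

Let $p=\pi(f)$. If $p=0$ or $\varepsilon>q$, the probability in \eqref{eq:explicit} is zero. The case $\varepsilon=q$ follows from the case $\varepsilon<q$ by a limit. So assume that $p>0$ and $\varepsilon<q$, and set
\[
\gamma=\lambda_1\varepsilon,\qquad\Lambda=\frac{\lambda_1p\varepsilon}{q-\varepsilon},\qquad\theta=\gamma+\Lambda .
\]
Let $L$ be the generator of $Y$. The operator $L+\theta\1_{\{1\}}$ is self-adjoint for the Bernoulli law. It has the positive eigenvector $(q-\varepsilon,q)$, with eigenvalue $\Lambda$. Hence $\E e^{\theta V_\tau}\le e^{\Lambda\tau}$ for all $\tau\geq0$. By Theorem \ref{thm:upper},
\[
\E_xe^{\theta A_t}\le\E e^{\theta Z_t}\le e^{\Lambda t}\,\E e^{\gamma T}=e^{\Lambda t}\prod_{i\ge1}(1-\gamma/\lambda_i)^{-1}.
\]
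Since $\theta(p+\varepsilon)-\Lambda=\lambda_1\varepsilon^2$, Markov's inequality gives \eqref{eq:explicit}.

Now let $p=(1-\varepsilon)/2$, so that $q-p=\varepsilon$. The inequality in \eqref{eq:asymp} is Corollary \ref{cor:tail}. For the asymptotics, use \eqref{eq:W} with $u=tq$ and $W=W_{tp}$. We compute
\[
e^{-\gamma u}\,\E e^{\gamma W}=\frac qp\,e^{-\lambda_1t\varepsilon^2}\prod_{i\ge2}(1-\gamma/\lambda_i)^{-1}=\frac qp(1-\varepsilon)\,\mathcal B_t(\varepsilon).
\]
Let $\E^*$ denote expectation after tilting by $e^{\gamma W}$. Under the tilted law, $W$ is the sum of a variable whose law does not depend on $t$ and an independent compound Poisson variable. The latter has on average $\lambda_1pqt$ jumps, each exponential with rate $\lambda_1p$. Its mean is $u$ and its variance is $\varsigma^2=2qt/(\lambda_1p)$. So $(W-u)/\varsigma$ converges in law to a standard normal variable.

By (i) above, the tilted density of $W$ is log-concave. Log-concave densities that converge weakly to a continuous density converge uniformly \citep[Proposition 2]{CS10}. Therefore
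\[
\E^*\big[e^{-\gamma(W-u)};\,W\ge u\big]\sim\frac1{\gamma\varsigma\sqrt{2\pi}}=\frac{\sqrt{p/q}}{\varepsilon\sqrt{4\pi\lambda_1t}} .
\]
The probability $\Prob(W\ge u)$ is the product of this expectation and $e^{-\gamma u}\E e^{\gamma W}$. As $(1-\varepsilon)\sqrt{q/p}=\sqrt{1-\varepsilon^2}$, we obtain \eqref{eq:asymp}.\qed

\subsection{Proof of Corollary \ref{cor:unbounded}}

Let $\bar\eta$ be the mean of $\eta$, and let $\eta^{-1}$ be its quantile function. Given $M>0$, choose $p\in(0,1)$ such that $\eta^{-1}\ge M$ on $(1-p,1)$. Take $X^{(n)}$, $c_n$ and $x_n$ from Theorem \ref{thm:lower}, and let $F_n$ be the stationary distribution function of $X^{(n)}$. Then $f_n=\eta^{-1}\circ F_n$ has stationary law $\eta$, and $f_n\ge M\1_{(c_n,r)}$. Since $Z_t\ge T\wedge t$, the supremum in question is at least
\[
\Prob\big(M(T\wedge t)>t(\bar\eta+\varepsilon)\big).
\]
This tends to $1$ as $M\to\infty$, because $T>0$ almost surely.\qed

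\subsection{Proof of Corollaries \ref{cor:jacobi} and \ref{cor:KS}}

For the Jacobi process, $\lambda_1=b$. With $a_\pm=(k-1\pm d)/2$,
\[
\prod_{i\ge1}\Big(1-\frac{\lambda_1\varepsilon}{\lambda_i}\Big)=\prod_{i\ge1}\frac{(i+a_+)(i+a_-)}{i(i+k-1)}=\frac{\Gamma(k)}{\Gamma(1+a_+)\Gamma(1+a_-)}
\]
by Euler's product formula, since $a_++a_-=k-1$. Corollary \ref{cor:jacobi} now follows from \eqref{eq:explicit}.

The second example has the eigenvalues of the case $b=1$, $k=2$, for which $d=\sqrt{1+8\varepsilon}\in(1,3)$. The reflection formula gives
\[
\Gamma\Big(\frac{3+d}2\Big)\Gamma\Big(\frac{3-d}2\Big)=\frac{1-d^2}4\cdot\frac\pi{\cos(\pi d/2)}=\frac{2\pi\varepsilon}{|\cos(\pi d/2)|},
\]
which proves Corollary \ref{cor:KS}.\qed

\end{document}
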